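\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\Efix}{E^{\rm fix}_\ell}
\newcommand{\Elearn}{E^{\rm learn}_\ell}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Price of Convexity in Positive Semi-Definite Imputation:\\ Sharp Bounds on the Number of Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PSD-Impute fits a positive semi-definite (PSD) kernel density to incomplete records by matching the observed marginals. The fit is convex if the kernel anchors are fixed in advance and non-convex if they are learned. We determine how many anchors each version needs. Let the target be a sum of squares of Sobolev functions of order $s$ in $d$ variables. Suppose that the largest observation pattern has $k$ variables and that the patterns connect all variables. Up to logarithms, the best worst-case masked Kullback--Leibler error with $\ell$ anchors is $\ell^{-2s/d}$ for fixed anchors and $\ell^{-2s/k}$ for learned ones. So the convex version pays for the full dimension even when only pairs are observed. This lower bound holds for every feature map, and combining a smaller mesh with fewer selected anchors does not avoid it. We also prove a near-optimal risk bound for the non-convex estimator. For targets bounded away from zero the two exponents coincide and equal $4s/k$.
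\end{abstract}

\section{Introduction}

Many data sets contain no complete record. A long survey is split into short forms, a patient receives a few of the available tests, or several files are merged through the columns they share. Such data reveal only low-dimensional marginals. One would hope that the size of a model fitted to them depends on the dimension of these marginals and not on the total number of columns.

Basteri, Ciliberto and Rudi \cite{BCR26} fit the observed marginals with a Gaussian PSD density built on $\ell$ anchor points. Their convex problem (P--C) keeps the anchors fixed. For a target of smoothness $s$ in dimension $d$, their analysis uses about $\varepsilon^{-d/s}$ random anchors to reach masked Kullback--Leibler (KL) error $\varepsilon$, and gives the rate $N^{-s/(6s+2d)}$ from $N$ records. Their non-convex problem (P--NC) also moves the anchors. They leave its theory open and suggest that, in the worst case, moving the anchors may gain little.

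We settle this comparison. Let $k$ be the size of the largest observation pattern, and suppose that the patterns connect all coordinates. The following numbers of anchors are necessary and sufficient for error $\varepsilon$, up to logarithms in the first row and up to constants in the second.
\begin{center}
\begin{tabular}{lcc}
Targets & Best fixed anchors & Learned anchors\\\hline
The class of \cite{BCR26} & $\varepsilon^{-d/(2s)}$ & $\varepsilon^{-k/(2s)}$\\
Its members bounded away from zero & $\varepsilon^{-k/(4s)}$ & $\varepsilon^{-k/(4s)}$
\end{tabular}
\end{center}
On the full class, fixing the anchors raises their number to the power $d/k$.

\paragraph{Contributions.} (1) We prove a lower bound for PSD models with arbitrary fixed features, which persists when further features are selected with knowledge of the target. (2) We give matching bounds for freely learned Gaussian anchors. (3) We show that (P--NC), with a cap on the precision, attains the rate $N^{-2s/(2s+k)}$ up to logarithms with about $N^{k/(2s+k)}$ anchors, whereas (P--C) needs about $N^{d/(2s+k)}$ anchors for that rate. (4) We show that the gap in exponents disappears for targets bounded away from zero, although a gap exponential in $d$ occurs even for Gaussian targets.

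\section{Related Work}

\emph{PSD models} were introduced in \cite{MFBR20}. Rudi and Ciliberto \cite[Theorem 6]{RC21} reach $L^2$ error $\epsilon$ with about $\epsilon^{-d/s}$ Gaussian anchors, and \cite{MFBR22} gives Hellinger guarantees. These are upper bounds for the joint density. We know of no earlier lower bound on the number of anchors for the masked loss. Outside PSD models, \cite{CN26,ZHKN26} obtain near-minimax rates for the joint density from data missing at random, under a positivity assumption on the mechanism.

\emph{Lower bounds for semidefinite formulations} of combinatorial problems \cite{LRS15,KL26} concern growth with the number of variables. Our main bound concerns growth with the accuracy at fixed $d$. It holds even for a chain of pairs, where compatibility of the marginals is a local condition. The short proof of Proposition~\ref{prop:exp} adapts Nayak's argument for quantum random access codes \cite{Nay99}.

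Several of our tools are classical. Counting sign patterns to obtain approximation lower bounds is due to Warren \cite{War68}; see also \cite{MR99}. Sparse solutions of marginal constraints are familiar in multi-marginal transport \cite{FV18}. We approximate by lattice Gaussians as in \cite{MS96} and analyse likelihoods by bracketing as in \cite{WS95}. The construction for positive targets borrows the idea of sparse sensor arrays, in which $\ell$ sensors produce order $\ell^2$ frequencies \cite{PV10}. It also uses diagonally dominant sums of squares \cite{AM19} and Beurling's balayage \cite{Beu89}.

\section{Problem Formulation}

\paragraph{Notation.} Let $d\ge2$, $s>d/2$, $D=(-1,1)^d$ and $H^s=W^s_2$. For a function $q$ on $D$ and $S\subseteq[d]$, the marginal $q_S$ integrates each coordinate outside $S$ over $(-1,1)$. Constants $c,C>0$ may change from line to line. They depend only on $d,s$ and on the quantities $\mu,B,b$ below.

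\paragraph{Missing-data mechanism.} A record is $(S,X_S)$, where $X\sim p$ and the non-empty mask $S\sim\mu$ are independent. The \emph{patterns} are the members of $\cS=\{S:\mu(S)>0\}$, and $k=\max_{S\in\cS}|S|$. The loss is
\[
\cL_p(q)=\sum_{S\in\cS}\mu(S)\,{\rm KL}(p_S\|q_S).
\]
For densities $f,g$ we use the standard inequalities (see \cite{BM98})
\begin{equation}\label{eq:kl}
\|\sqrt f-\sqrt g\|_2^2\le{\rm KL}(f\|g)\le\bigl(2+\log\|f/g\|_\infty\bigr)\|\sqrt f-\sqrt g\|_2^2 .
\end{equation}

\paragraph{Assumptions.} (i) (Smoothness) The target lies in the class $\cP$ of densities on $D$ that are finite sums $\sum_if_i^2$ with $\sum_i\|f_i\|^2_{H^s(\R^d)}\le B^2$. This is the class of \cite{BCR26}. The radius $B$ is larger than a constant depending on $d,s$. For a fixed $b\in(0,2^{-d})$ we put $\cP_+=\{p\in\cP:p\ge b\text{ on }D\}$.

\noindent(ii) (Connected patterns) The graph on $[d]$ that joins two coordinates when they share a pattern is connected. In particular $k\ge2$. An example is $\cS=\{\{1,2\},\{2,3\},\dots,\{d-1,d\}\}$.

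\paragraph{PSD models.} For a finite-dimensional space $V\subset L^2(D)$, let $\Sigma(V)$ be the set of densities $a+\sum_ig_i^2$ with $a\ge0$ and finitely many $g_i\in V$. Given anchors $\cW\subset\R^d$ and a precision $\eta\in(0,\infty)^d$, let $V(\cW,\eta)$ be the span of
\[
\phi_w(x)=\exp\Bigl(-\sum_a\eta_a(x_a-w_a)^2\Bigr),\qquad w\in\cW .
\]
Then $\Sigma(V(\cW,\eta))$ consists of the densities used in \cite{BCR26}, namely
\begin{equation}\label{eq:model}
q=(1-\nu)p_Q+\nu2^{-d},\qquad p_Q=\phi^\top Q\phi,\quad Q\succeq0,\quad\int_Dp_Q=1,\quad0\le\nu\le1 .
\end{equation}
Marginalising multiplies $Q$ entrywise by a Gram matrix. Hence $q_S$ is a model of the same kind in $|S|$ variables, with at most $|\cW|$ anchors. Let $K$ be the kernel matrix of the anchors. A decomposition of $Q$ into rank-one terms gives $p_Q=\sum g_i^2$ and $\tr(QK)=\sum\|g_i\|_\eta^2$, where $\|\cdot\|_\eta$ is the RKHS norm.

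\paragraph{Approximation goal.} For a class $\mathcal F$ of targets define
\[
\Efix(\mathcal F)=\inf_{\cW,\eta}\ \sup_{p\in\mathcal F}\ \inf_q\cL_p(q),\qquad
\Elearn(\mathcal F)=\sup_{p\in\mathcal F}\ \inf_{\cW,\eta}\ \inf_q\cL_p(q),
\]
where $|\cW|\le\ell$ and $q\in\Sigma(V(\cW,\eta))$. These quantities bound from below the worst-case risks of (P--C) and (P--NC), for every sample size and penalty. Clearly $\Elearn\le\Efix$.

\section{Theoretical Guarantees}

\noindent\textbf{Proof roadmap.} We give two lower bounds and one construction that matches both. We then pass to the non-convex estimator, and finally to positive targets.

\subsection{Lower bounds}

The first bound allows two kinds of features: $\ell_0$ fixed ones, and $\ell_1$ selected from a finite catalogue after seeing the target. The catalogue may consist, for example, of all Gaussians whose parameters have a given number of bits.

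\begin{theorem}[Fixed and selected features]\label{thm:hybrid}
Let $\ell_0\ge1$, $\ell_1\ge0$ and $M\ge3$. There is a finitely supported prior on $\cP$ with the following property. For every space $V_0\subset L^2(D)$ of dimension at most $\ell_0$ and every set $\cC\subset L^2(D)$ of $M$ functions, with prior probability at least $1/4$,
\[
\min_{v_1,\dots,v_{\ell_1}\in\cC}\ \inf_{q\in\Sigma(V_0+{\rm span}\{v_i\})}\cL_p(q)\ \ge\ c\,\max\bigl\{\ell_0^{1/d},(\ell_1\log M)^{1/k}\bigr\}^{-2s}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:hybrid}. The target carries a random pattern of $n^k$ bumps on one of $n^{d-k}$ disjoint sheets. The observed marginals force the model to put its bumps on the same sheet. A fixed space must share its dimensions among all the sheets, which leaves about $\ell_0n^{k-d}$ for a typical one.

The prior does not depend on $V_0$. By Fubini's theorem, the bound therefore holds in expectation for random meshes drawn independently of the target and the data. Cross-validation over $G$ prescribed pairs $(\cW,\eta)$ of size $\ell$ is covered by taking $\ell_0=G\ell$.

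For anchors with unrestricted real coordinates we have a second bound, proved in Appendix~\ref{app:free}.

\begin{theorem}[Free anchors]\label{thm:free}
For all large $\ell$, $\Elearn(\cP)\ge c(\ell\log\ell)^{-2s/k}$.
\end{theorem}

\subsection{A sparse candidate}

Let $\cG_n=(n\log n)^{-1}\Z^d\cap[-3,3]^d$.

\begin{theorem}\label{thm:sparse}
Let $n$ be large, $\eta=(n^2,\dots,n^2)$ and $\nu=n^{-2s}$. For every $p\in\cP$ there is a model $\bar q$ of the form \eqref{eq:model}, with matrix $\bar Q$ and anchors $\cW\subset\cG_n$, such that
\[
|\cW|\le C_1n^k(\log n)^{k+2d},\qquad\tr(\bar QK)\le Cn^d,\qquad\cL_p(\bar q)\le Cn^{-2s}\log n .
\]
\end{theorem}

The proof, in Appendix~\ref{app:sparse}, approximates $p$ by a mixture of squares that each use few anchors. It then discards most of the squares without changing any observed marginal.

\subsection{Combined bounds}

\begin{theorem}[The price of convexity]\label{thm:main}
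For all large $\ell$,
\begin{align*}
c\,\ell^{-2s/d}&\le\Efix(\cP)\le C\ell^{-2s/d}(\log\ell)^C,\\
c\,(\ell\log\ell)^{-2s/k}&\le\Elearn(\cP)\le C\ell^{-2s/k}(\log\ell)^C .
\end{align*}
\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{thm:hybrid} with $\ell_1=0$ and Theorem~\ref{thm:free}. For the upper bounds apply Theorem~\ref{thm:sparse}. In the first line use the whole mesh $\cG_n$, with the largest $n$ such that $|\cG_n|\le\ell$. In the second use the largest $n$ such that $C_1n^k(\log n)^{k+2d}\le\ell$.
\end{proof}

The learned anchors come from a catalogue of polynomial size. Thus Theorem~\ref{thm:hybrid} is sharp up to logarithms in both $\ell_0$ and $\ell_1$, and there is no trade-off between them. To reach error $n^{-2s}$ one needs either about $n^d$ fixed features, or about $n^k$ selected ones, which suffice without any mesh.

\subsection{The non-convex estimator}

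Up to an additive constant, the objective of (P--NC) is
\[
J(Q,\cW,\eta)=-\frac1N\sum_{i=1}^N\log q_{S_i}(X_{i,S_i})+\lambda\tr(QK),\qquad q\text{ as in \eqref{eq:model}}.
\]

\begin{theorem}\label{thm:stat}
Let $N$ be large and set
\[
n=\lceil N^{1/(2s+k)}\rceil,\qquad\nu=n^{-2s},\qquad\lambda=n^{-2s-d},\qquad\ell=\lceil C_1n^k(\log n)^{k+2d}\rceil .
\]
Let $\hat q$ be any estimator that minimises $J$ to within $n^{-2s}$ over $Q$, $|\cW|\le\ell$ and $\eta\in(0,n^2]^d$. Then
\[
\sup_{p\in\cP}\E\,\cL_p(\hat q)\le CN^{-2s/(2s+k)}(\log N)^{k+2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stat}. The exponent is the classical minimax exponent for a single $k$-variate density \cite{YB99}; the point here is the number of anchors. Up to logarithms, Theorem~\ref{thm:main} shows that this rate is impossible with fewer than $N^{k/(2s+k)}$ learned anchors, or with fewer than $N^{d/(2s+k)}$ fixed ones.

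\subsection{Positive targets}

The targets in Theorem~\ref{thm:hybrid} vanish on part of the cube. For targets bounded away from zero the answer changes.

\begin{theorem}\label{thm:positive}
For all large $\ell$,
\[
c\,\ell^{-4s/k}\le\Elearn(\cP_+)\le\Efix(\cP_+)\le C\ell^{-4s/k}.
\]
The upper bound is attained with $\eta=(1,\dots,1)$ and anchors in $D$.
\end{theorem}

The proof is in Appendix~\ref{app:positive}. All but boundedly many anchors lie on segments through the origin, and the off-diagonal entries of $Q$ carry the high frequencies.

The constants above depend on $d$. The next example, proved in Appendix~\ref{app:exp}, shows that learning can save an exponential factor even for very simple positive targets.

\begin{proposition}\label{prop:exp}
Let $\mu$ be uniform on the $k$-subsets of $[d]$. For $\sigma\in\{\pm1\}^d$ let $p_\sigma\propto e^{-2|x-\sigma/2|^2}$ on $D$, which is a PSD model with one anchor. There is an absolute constant $\beta>0$ with the following property. If $\inf_{q\in\Sigma(V)}\cL_{p_\sigma}(q)<\beta^2/2$ for every $\sigma$, then $\dim V+1\ge\beta e^{\beta^2d/2}$.
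\end{proposition}

\section{Discussion}

\paragraph{Limitations and future directions.} Theorem~\ref{thm:stat} concerns approximate global minimisers. We do not show that alternating minimisation finds one. Theorem~\ref{thm:hybrid} uses a finite catalogue, and unrestricted real anchors are treated only without an additional fixed space. The logarithmic factors in Theorem~\ref{thm:main} remain open. The construction for Theorem~\ref{thm:positive} gives no useful bound on $\tr(QK)$ and may be badly conditioned. Finally, all our guarantees concern observed marginals, which do not identify the joint law when $k<d$.

\section{Conclusion}

For connected patterns, the budget of $\varepsilon^{-d/s}$ anchors in \cite{BCR26} can be lowered to $\varepsilon^{-d/(2s)}$ in the convex formulation and to $\varepsilon^{-k/(2s)}$ in the non-convex one. Up to logarithms, neither can be lowered further. Learning the anchors improves the worst-case exponent exactly when complete records never occur.

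\appendix
\section{Theoretical Guarantees}

Throughout, $S_0$ is a pattern of size $k$, $m=n^k$, and $\tau=10^{-3}$. We write $\|g\|_A$ for the norm in $L^2(A)$. A \emph{word} is an element of $\{0,1\}^m$, and distances between words are Hamming distances.

\subsection{Proof of Theorem~\ref{thm:hybrid}}\label{app:hybrid}

Let $n=\lceil A\max\{\ell_0^{1/d},(\ell_1\log M)^{1/k}\}\rceil$, where $A$ is a large constant. Add the constant function to $V_0$. Then $\dim V_0\le2\ell_0$, and every model is a sum of squares from one of at most $M^{\ell_1}$ spaces $V=V_0+{\rm span}\{v_i\}$.

\paragraph{Step 1. The prior.} Let $I_i=[i/n,(i+1)/n)$ for $i\in\Z_n=\{0,\dots,n-1\}$. Products of these intervals divide $\Omega=[0,1)^d$ into cells indexed by $z\in\Z_n^d$.

By assumption (ii) we can order the coordinates, starting with those of $S_0$, so that each $a\notin S_0$ shares a pattern with an earlier coordinate $a'$. For $t\in\Z_n^{[d]\setminus S_0}$, let the sheet $T_t$ be the union of the cells with
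\[
z_a=z_{a'}+t_a\pmod n\qquad\text{for all }a\notin S_0 .
\]
The $n^{d-k}$ sheets partition $\Omega$. Each sheet has exactly one cell $C_{t,j}$ for each of the $m$ values $j$ of $z_{S_0}$.

Fix non-negative functions $\chi\in C_c^\infty(0,1)$ and $f_0\in C_c^\infty((-1,0)^d)$ of unit $L^2$ norm. If $C_{t,j}$ has index $z$, put $\psi_{t,j}(x)=n^{d/2}\prod_a\chi(nx_a-z_a)$. With $\omega=n^{-2s}/m$ and a word $\theta$, define the density
\[
p_{t,\theta}=\Bigl(1-\omega\sum_j\theta_j\Bigr)f_0^2+\Bigl(\sqrt\omega\sum_j\theta_j\psi_{t,j}\Bigr)^2 .
\]
The bumps have disjoint supports, so the last bracket has $H^r$ norm at most $C_rn^{r-s}$ for every integer $r\ge0$. By interpolation its $H^s$ norm is bounded in terms of $d,s$. Thus $p_{t,\theta}\in\cP$. The prior takes $t$ and $\theta$ independent and uniform.

\paragraph{Step 2. A good model follows the sheet.} Let $p=p_{t,\theta}$ and suppose that $\cL_p(q)\le\kappa n^{-2s}=\kappa\omega m$. By \eqref{eq:kl},
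\begin{equation}\label{eq:hell}
\|\sqrt{p_S}-\sqrt{q_S}\|_2^2\le C\kappa\omega m\qquad(S\in\cS).
\end{equation}
For $a\notin S_0$ let $Z_a=\bigcup_i\{x:x_{a'}\in I_i,\ x_a\notin I_{i+t_a}\}$. This event is $p$-null and depends only on the coordinates of one pattern. So \eqref{eq:hell} gives $q(Z_a)\le C\kappa\omega m$.

Let $R_j$ be the set of $x\in D$ for which $x_{S_0}$ lies in the $k$-dimensional cell $j$. The sets $R_j$ are disjoint. Induction along the ordering shows that $R_j\setminus C_{t,j}\subset\bigcup_aZ_a$. Therefore
\[
\sum_j\Bigl(\sqrt{q(R_j)}-\sqrt{q(C_{t,j})}\Bigr)^2\le\sum_aq(Z_a)\le C\kappa\omega m .
\]
Since $p(R_j)=\omega\theta_j$, inequality \eqref{eq:hell} for $S_0$ also gives $\sum_j(\sqrt{q(R_j)}-\sqrt\omega\,\theta_j)^2\le C\kappa\omega m$. For a small enough constant $\kappa$ we conclude that
\begin{equation}\label{eq:cells}
\sum_j\Bigl(\sqrt{q(C_{t,j})/\omega}-\theta_j\Bigr)^2\le10^{-8}m,\qquad q(\Omega)\le\sum_jq(R_j)\le4\omega m .
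\end{equation}

\paragraph{Step 3. Reduction to one square.} Write $q=\sum g_i^2$ with $g_i\in V$. Put $g=\omega^{-1/2}\sum\gamma_ig_i$, where the $\gamma_i$ are independent standard Gaussians. Then $\E g^2=q/\omega$. By \eqref{eq:cells} and Markov's inequality, $\|g\|_\Omega\le4\sqrt m$ with probability at least $3/4$. Apply Lemma~\ref{lem:round} to the restrictions of $g$ to the cells $C_{t,j}$. We obtain some $g\in V$ with $\|g\|_\Omega\le4\sqrt m$ such that, for all but at most $m/10$ indices $j$,
\begin{equation}\label{eq:margin}
\|g\|_{C_{t,j}}\le\tau\ \text{ if }\theta_j=0,\qquad\|g\|_{C_{t,j}}\ge3\tau\ \text{ if }\theta_j=1 .
\end{equation}

\paragraph{Step 4. A typical sheet receives few dimensions.} From now on restrict all functions to $\Omega$ and use the inner product of $L^2(\Omega)$. The quadratic forms $\|\cdot\|_{T_t}^2$ on $V_0$ have traces that sum to at most $2\ell_0$. For at least half of the values of $t$, the trace is therefore at most $4\ell_0n^{k-d}$. Fix such a $t$.

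Put $\delta=\tau/30$. Let $U\subset V_0$ be spanned by the eigenvectors of the form with eigenvalue at most $\delta^2$. The orthogonal complement $U'$ of $U$ in $V$ has dimension at most
\[
r=\ell_1+4\delta^{-2}\ell_0n^{k-d}.
\]
For each $V$, fix a $4\delta\sqrt m$-net of the ball of radius $4\sqrt m$ in $U'$, with at most $(3/\delta)^r$ points. These nets do not depend on $\theta$.

Decompose the function of Step 3 as $g=u+u'$, with $u\in U$ and $u'\in U'$. Both parts have norm at most $4\sqrt m$, so $\|u\|_{T_t}\le4\delta\sqrt m$. Hence some net point $v$ satisfies $\|g-v\|_{T_t}\le8\delta\sqrt m$. It follows that $\|g-v\|_{C_{t,j}}\ge\tau$ for at most $64\delta^2m/\tau^2<m/10$ indices. By \eqref{eq:margin}, $\theta$ is within distance $m/5$ of the word $(\mathbf 1\{\|v\|_{C_{t,j}}>2\tau\})_j$.

\paragraph{Step 5. Counting.} Over all $V$ and $v$ there are at most $M^{\ell_1}(3/\delta)^r$ such words. The logarithm of this number is at most $C(A^{-k}+A^{-d})m$, which is below $m/16$ for large $A$. By Lemma~\ref{lem:count}(a), for at least half of the words $\theta$ no model has $\cL_{p_{t,\theta}}(q)\le\kappa n^{-2s}$. This holds for at least half of the values of $t$, as required.\qed

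\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}

Let $n$ be the least integer with $m=n^k\ge A\ell\log\ell$. Use the targets $p=p_{0,\theta}$ above, with $\theta$ uniform. For $u\in(0,1)^k$ put $y_j=(j+u)/n$ and $\bar\chi(u)=\prod_a\chi(u_a)$. Then $p_{S_0}(y_j)=n^{-2s}\theta_j\bar\chi(u)^2$, so
\begin{equation}\label{eq:offset}
\|\sqrt{q_{S_0}}-\sqrt{p_{S_0}}\|_2^2\ge\omega\int_{\bar\chi>0}\bar\chi(u)^2\sum_j(a_j(u)-\theta_j)^2\,du,
\qquad a_j(u)=\frac{n^s\sqrt{q_{S_0}(y_j)}}{\bar\chi(u)} .
\end{equation}

Fix $u$ and suppose that some model with $\ell$ anchors makes the inner sum at most $10^{-8}m$. Write $q_{S_0}$ as a sum of squares, take a Gaussian combination as in Step 3 above, and apply Lemma~\ref{lem:round} to its rescaled values at the $y_j$. This gives a function $g=c_0+\sum_wc_w\phi_w$ of $k$ variables, with at most $\ell$ Gaussian terms, whose word $(\mathbf 1\{g(y_j)^2>4\tau^2\})_j$ is within distance $m/10$ of $\theta$.

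Expanding the exponent of a Gaussian gives
\begin{equation}\label{eq:mono}
\phi_w(y_j)=\rho_w\prod_{a\in S_0}\alpha_a^{j_a^2}\beta_{w,a}^{j_a},
\end{equation}
with numbers $\rho_w,\alpha_a,\beta_{w,a}$ that do not depend on $j$. So $g(y_j)^2$ is a polynomial of degree at most $Cn^2$ in at most $C\ell$ parameters. By Lemma~\ref{lem:count}(b) there are at most $(Cn^2m)^{C\ell}$ possible words. This is below $e^{m/16}$ when $A$ and $\ell$ are large.

By Lemma~\ref{lem:count}(a), for each $u$ and at least half of the words $\theta$, the inner sum in \eqref{eq:offset} exceeds $10^{-8}m$ for all models at once. Take the infimum over models inside the integral and average over $\theta$. With \eqref{eq:kl} this gives $\E_\theta\inf_q\cL_p(q)\ge c\,\omega m=cn^{-2s}$.\qed

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

Put $L=\log n$. Write $p=|F|^2$ with $F=(f_i)$, and let $b_i=\|f_i\|_{H^s}$. Let $F_n=(f_{i,n})$ be the Fourier truncation of $F$ to $|\xi|\le n$. Then $\|F-F_n\|_2\le Cn^{-s}$. Also $\|\hat f_i\|_1\le Cb_i$, because $s>d/2$.

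\paragraph{Step 1. Local squares.} Integrate the approximation of Lemma~\ref{lem:local} against $\hat f_{i,n}$ and take real parts. For each $y\in[-2,2]^d$ this gives a function $g_{i,y}$ that uses at most $CL^{2d}$ anchors of $\cG_n$ and satisfies
\[
\sup_x\bigl|g_{i,y}(x)-f_{i,n}(x)e^{-n^2|x-y|^2/2}\bigr|\le Cb_ie^{-L^2/2}.
\]
The moduli of its coefficients sum to at most $Cb_i$, so $\|g_{i,y}\|_\eta\le Cb_i$. Define the PSD model
\[
q_0=(n^2/\pi)^{d/2}\sum_i\int_{[-2,2]^d}g_{i,y}^2\,dy .
\]
Its trace penalty is at most $Cn^d$. For $x\in D$, the weight $(n^2/\pi)^{d/2}e^{-n^2|x-y|^2}$ has integral $1-O(e^{-n^2})$ over $[-2,2]^d$. Hence $\bigl|q_0-|F_n|^2\bigr|\le Cn^de^{-L^2/2}$ on $D$, and so $\|\sqrt{q_0}-\sqrt p\|_D\le Cn^{-s}$. In particular $\int_Dq_0=1+O(n^{-s})$. We normalise $q_0$, which changes the bounds on the distance and on the trace only by constants.

\paragraph{Step 2. Selection.} For $w,w'\in\cG_n$, the marginal $(\phi_w\phi_{w'})_S$ is a multiple of
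\[
\exp\bigl(-2n^2|x_S-(w_S+w'_S)/2|^2\bigr).
\]
For $S\in\cS$ there are at most $C(nL)^k$ such functions. Hence the vectors
\[
\Bigl(\bigl((g_{i,y}^2)_S\bigr)_{S\in\cS},\ \|g_{i,y}\|_\eta^2\Bigr)
\]
lie in a space of dimension at most $C(nL)^k$.

In finite dimension, an integral belongs to the convex cone generated by the values of its integrand. By Carath\'eodory's theorem, a non-negative combination $p_{\bar Q}$ of at most $C(nL)^k$ of the squares $g_{i,y}^2$ has the same observed marginals and trace penalty as $q_0$. In particular it has mass one. It uses at most $C(nL)^kL^{2d}$ anchors.

\paragraph{Step 3. The loss.} Let $\bar q=(1-\nu)p_{\bar Q}+\nu2^{-d}$. Marginalisation contracts the Hellinger distance, so $\|\sqrt{\bar q_S}-\sqrt{p_S}\|_2^2\le Cn^{-2s}$ for $S\in\cS$. By Sobolev embedding, $p_S/\bar q_S\le C/\nu$. Inequality \eqref{eq:kl} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

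\paragraph{Step 1. A bound on the trace.} Let $R=\tr(\hat QK)$. Since $|g(x)|\le\|g\|_\eta$, we have $\hat q_S\le2^dR+1$. The model $\bar q$ of Theorem~\ref{thm:sparse} is feasible, with penalty at most $Cn^{-2s}$ and objective at most $C\log N$. Hence $\lambda R\le\log(2^dR+1)+C\log N$, which gives $R\le N^C$.

\paragraph{Step 2. Brackets.} For complex $z$, the reproducing kernel bound reads
\[
|g(z)|^2\le\|g\|_\eta^2\exp\Bigl(4\sum_a\eta_a({\rm Im}\,z_a)^2\Bigr).
\]
So every feasible model with $\tr(QK)\le N^C$ has entire marginals that are bounded by a fixed power of $N$ on $\{\max_a|{\rm Im}\,z_a|\le2/n\}$. On cubes of side $1/n$, Taylor polynomials of degree $C\log N$ approximate these marginals to within $N^{-3}$. Round each of the $Cn^k(\log N)^k$ rescaled coefficients to $C\log N$ bits, and add a small constant. We obtain a deterministic family $\mathcal U$ of tuples $U=(U_S)_{S\in\cS}$ of positive functions with
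\[
\log|\mathcal U|\le Cn^k(\log N)^{k+1},
\]
such that each of these models satisfies $q_S\le U_S\le q_S+N^{-2}$ for some $U\in\mathcal U$ and all $S$.

\paragraph{Step 3. Likelihood.} Put
\[
\Lambda(U)=\sum_i\log\frac{U_{S_i}}{p_{S_i}}(X_{i,S_i}),\qquad\rho(U)=\sum_S\mu(S)\int\sqrt{U_Sp_S}.
\]
Since $\E e^{\Lambda(U)/2}=\rho(U)^N$, Jensen's inequality gives
\[
\E\max_{U\in\mathcal U}\bigl[\Lambda(U)/2-N\log\rho(U)\bigr]\le\log|\mathcal U| .
\]
Let $U$ be the bracket of $\hat q$ and let $h^2=\sum_S\mu(S)\|\sqrt{\hat q_S}-\sqrt{p_S}\|_2^2$. Then $\log\rho(U)\le-h^2/2+C/N$. Near-optimality of $\hat q$ gives $\Lambda(U)\ge\Lambda(\bar q)-CNn^{-2s}$, and $\E\Lambda(\bar q)=-N\cL_p(\bar q)$. Therefore
\[
\E h^2\le\cL_p(\bar q)+Cn^{-2s}+\frac{2\log|\mathcal U|+C}N\le Cn^{-2s}(\log N)^{k+1}.
\]
Finally $\cL_p(\hat q)\le Ch^2\log N$ by \eqref{eq:kl}.\qed

\subsection{Proof of Theorem~\ref{thm:positive}}\label{app:positive}

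Steps 1--5 build a mesh of $O(n^{k/2})$ anchors, independent of $p$, that achieves loss $O(n^{-2s})$. Step 6 proves the lower bound. In Steps 1--5, $\eta=(1,\dots,1)$ and $\gamma=\phi_0^2=e^{-2|x|^2}$. We use the standard extension, product and smooth composition properties of $H^r(D)$ for $r>d/2$ \cite{RS96}.

\paragraph{Step 1. A coarse fit.} Fix $s'\in(d/2,s)$ and a small $\kappa\in(0,1)$. The functions $f=\sqrt{p-b\gamma/2}$, for $p\in\cP_+$, form a bounded subset of $H^s(D)$ and hence a precompact subset of $H^{s'}(D)$. Gaussian sums with anchors in $D$ are dense in $H^{s'}(D)$, because the derivatives of $\phi_w$ in $w$ at $0$ span $\phi_0$ times the polynomials. So there is a finite list of Gaussian sums such that each $f$ is within $\kappa$ in $H^{s'}(D)$ of a member $g_0$. Put all their anchors in the mesh.

With $r=(f^2-g_0^2)/\gamma$ we have
\[
p=g_0^2+\gamma\,(b/2+r),\qquad\|r\|_{H^{s'}}\le C\kappa,\qquad\|r\|_{H^s}\le C_\kappa .
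\]
Extend $r$ to a $2\pi$-periodic function by an operator bounded in both norms. The moduli of its Fourier coefficients sum to at most $C\kappa$. Its truncation $r_n$ to $|\xi|\le n$ satisfies $\|r-r_n\|_D\le C_\kappa n^{-s}$.

\paragraph{Step 2. Removing unobserved interactions.} Let $P_S$ average each coordinate outside $S$ against the density proportional to $e^{-2x_a^2}$ on $(-1,1)$. These are commuting projections. The operator $\Pi=I-\prod_{S\in\cS}(I-P_S)$ satisfies $P_S\Pi=P_S$ for $S\in\cS$. Hence $\gamma\,\Pi r_n$ and $\gamma r_n$ have the same observed marginals.

Moreover, $\Pi$ is a signed sum of boundedly many operators $P_T$ with $|T|\le k$. So $\Pi r_n$ is a real-valued sum of waves $e^{i\xi\cdot x}$, where $|\xi|\le n$ and $\xi$ has at most $k$ non-zero coordinates. The moduli of its coefficients sum to at most $C\kappa$.

\paragraph{Step 3. Splitting the frequencies.} Fix a coordinate subspace of dimension $k$. Take the set $\Theta$ of Lemma~\ref{lem:dir} in this subspace, with $M=\lceil C\sqrt n\rceil$. For a suitable $C$, the set
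\[
\{u\vartheta+u'\vartheta':\vartheta,\vartheta'\in\Theta,\ |u|,|u'|\le2n\}\ \cup\ \{\zeta:|\zeta|>2n\}
\]
satisfies the hypothesis of Lemma~\ref{lem:bal}. Expand each wave of $\Pi r_n$ by that lemma, in a subspace that contains its frequency. Discarding the frequencies with $|\zeta|>2n$ costs $O(n^{-s})$ uniformly on $D$. After a further truncation to finitely many non-zero terms,
\[
\sup_D\Bigl|\Pi r_n-{\rm Re}\sum_ja_je^{i(\zeta_j+\zeta_j')\cdot x}\Bigr|\le Cn^{-s},\qquad\sum_j|a_j|\le C\kappa .
\]
Each $\zeta_j$ and $\zeta_j'$ has the form $u\vartheta$ with $|u|\le2n$. Over all the subspaces there are $O(n^{k/2-1})$ directions $\vartheta$. Now fix $\kappa$ so that $\sum|a_j|\le b/4$.

\paragraph{Step 4. Completing the squares.} Define
\[
q_0=g_0^2+\Bigl(\frac b2-\sum_j|a_j|\Bigr)\phi_0^2+\sum_j\frac{|a_j|}2\Bigl|\frac{a_j}{|a_j|}\phi_0e^{i\zeta_j\cdot x}+\phi_0e^{-i\zeta_j'\cdot x}\Bigr|^2 .
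\]
Each squared modulus is a sum of two real squares. Expanding gives
\[
q_0=g_0^2+\gamma\Bigl(\frac b2+{\rm Re}\sum_ja_je^{i(\zeta_j+\zeta_j')\cdot x}\Bigr)\ge\frac{b\gamma}4 .
\]
By Steps 1--3, $\|(q_0)_S-p_S\|_2\le Cn^{-s}$ for every $S\in\cS$.

\paragraph{Step 5. The anchors.} Let $J=60kn$ and $h=1/(5J)$. For each direction $\vartheta$ add the anchors $jh\vartheta\in D$, $0\le j\le J$. The mesh now has $O(n^{k/2})$ points. The Gaussians on one segment span $\phi_0$ times the polynomials of degree at most $J$ in
\[
y=(e^{2h\vartheta\cdot x}-1)/(2h).
\]
For large $n$ we have $|y|\le5k$ on $D$. For $|u|\le2n$, the function
\[
e^{iu\vartheta\cdot x}=\exp\bigl(iu\log(1+2hy)/(2h)\bigr)
\]
is holomorphic in $y$ and bounded by $e^{40kn}$ on $|y|\le10k$. Its Taylor polynomial of degree $J$ therefore has error at most $e^{40kn}2^{-J}\le e^{-n}$ on $D$.

Substitute these polynomials in $q_0$ and normalise. The result is a model $q$ on the mesh with $q\ge c$ and $\|q_S-p_S\|_2\le Cn^{-s}$. Hence ${\rm KL}(p_S\|q_S)\le\int(p_S-q_S)^2/q_S\le Cn^{-2s}$. Taking $n\asymp\ell^{2/k}$ proves the upper bound.

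\paragraph{Step 6. Lower bound.} Let $n=\Delta^4$ be the least fourth power with $m=n^k\ge A\ell^2$. Fix a non-zero $\psi\in C_c^\infty((0,1)^k)$ with integral zero. For a word $\theta$ define on $D$
\[
\sqrt{p_\theta(x)}=z\Bigl(1+n^{-s}\sum_j(2\theta_j-1)\psi(nx_{S_0}-j)\Bigr).
\]
The normalising constant $z$ does not depend on $\theta$, and $z^2\to2^{-d}$. After a cut-off outside $D$, the interpolation argument of Appendix~\ref{app:hybrid} shows that $p_\theta\in\cP_+$ for large $n$.

Fix $u$ with $\psi(u)>0$ and put $y_j=(j+u)/n$. Associate with each model the word $(\mathbf 1\{q_{S_0}(y_j)>2^{d-k}z^2\})_j$. Wherever this word differs from $\theta$,
\[
\bigl|\sqrt{q_{S_0}}-\sqrt{(p_\theta)_{S_0}}\bigr|(y_j)\ge cn^{-s}\psi(u).
\]

To count the words, write the exponents in \eqref{eq:mono} in base $\Delta$. Treat the powers $\alpha_a^{i\Delta^r}$ and $\beta_{w,a}^{i\Delta^r}$, for $0\le i<\Delta$ and $0\le r<8$, as independent variables. Then $q_{S_0}(y_j)$ is a polynomial of degree bounded in terms of $k$, in at most $\ell^2+C\ell\Delta$ variables. Since $k\ge2$, we have $\Delta=O(\ell^{1/4})$, so there are at most $2\ell^2$ variables for large $\ell$. Lemma~\ref{lem:count}(b) bounds the number of words by $(Cm/\ell^2)^{2\ell^2}$, which is below $e^{m/16}$ for large $A$.

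By Lemma~\ref{lem:count}(a), at least half of the words $\theta$ differ from the word of every model in more than $m/4$ places. Integrating over $u$ as in \eqref{eq:offset} gives $\E_\theta\inf_q\cL_{p_\theta}(q)\ge cn^{-2s}\ge c\,\ell^{-4s/k}$.\qed

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

Let $3\beta>0$ be the mean of the density proportional to $e^{-2(x-1/2)^2}$ on $(-1,1)$. Choose $q_\sigma\in\Sigma(V)$ with loss below $\beta^2/2$. By data processing, the average KL divergence of the $d$ one-dimensional marginals is also below $\beta^2/2$. Pinsker's inequality then gives $\E_{q_\sigma}[\sigma\cdot X/d]\ge2\beta$. Since $\sigma\cdot X\le d$, it follows that $q_\sigma(\sigma\cdot X\ge\beta d)\ge\beta$.

Let $(e_i)$ be an orthonormal basis of $V+\R$. By Cauchy--Schwarz, every density in $\Sigma(V)$ is at most $\sum_ie_i^2$. Averaging over $\sigma$ and using Hoeffding's inequality,
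\[
\beta\le\int_D\sum_ie_i(x)^2\,\mathbb P_\sigma(\sigma\cdot x\ge\beta d)\,dx\le(\dim V+1)e^{-\beta^2d/2}.
\]
This is the claim.\qed

\section{Extra Lemmas}

\begin{lemma}\label{lem:round}
Let $X_1,\dots,X_m$ be centred finite-dimensional Gaussian vectors, possibly dependent, and let $a_j=(\E\|X_j\|^2)^{1/2}$. Suppose that a word $\theta$ satisfies $\sum_j(a_j-\theta_j)^2\le10^{-8}m$. Then, with probability at least $4/5$, all but at most $m/10$ indices satisfy $\|X_j\|\le\tau$ if $\theta_j=0$, and $\|X_j\|\ge3\tau$ if $\theta_j=1$.
\end{lemma}
\begin{proof}
We claim that index $j$ fails with probability at most $10\tau+\tau^{-2}(a_j-\theta_j)^2$. If $\theta_j=0$, this is Markov's inequality. If $\theta_j=1$ and $a_j<1/2$, the bound exceeds one. In the remaining case let $\lambda_i$ be the covariance eigenvalues of $X_j$ and put $t=3\tau$. Then
\[
\mathbb P(\|X_j\|\le t)\le\sqrt e\;\E e^{-\|X_j\|^2/(2t^2)}=\sqrt e\prod_i(1+\lambda_i/t^2)^{-1/2}\le\sqrt e\,t/a_j\le10\tau .
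\]
So the expected number of failures is at most $m/50$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:count}
(a) Let $m\ge12$ and fix at most $e^{m/16}$ words. At least half of all words are at distance more than $m/4$ from each of them.

\noindent(b) Let $P_1,\dots,P_m$ be real polynomials of degree at most $r$ in $v\le m$ variables. The word $(\mathbf 1\{P_j>0\})_j$ takes at most $(4erm/v)^v$ values.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, a ball of radius $m/4$ contains a fraction at most $e^{-m/8}$ of all words. This gives (a). Part (b) is Warren's bound on strict sign patterns \cite{War68}, applied to $P_j-\epsilon$ with $\epsilon>0$ small.
\end{proof}

\begin{lemma}\label{lem:local}
Let $n\ge3$, $L=\log n$, $\eta=(n^2,\dots,n^2)$, $|\xi|\le n$ and $y\in[-2,2]^d$. The function $e^{i\xi\cdot x}e^{-n^2|x-y|^2/2}$ is uniformly within $Ce^{-L^2/2}$ of a sum $\sum c_w\phi_w$ with $\sum|c_w|\le C$. The sum runs over the at most $CL^{2d}$ points $w\in\cG_n$ with $|w-y|\le L/n$.
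\end{lemma}
\begin{proof}
Rescale space by $n$, so that $|\xi|\le1$ and the lattice is $L^{-1}\Z^d$. The identity $|x-w|^2+|w-y|^2=2|w-\frac{x+y}2|^2+\frac12|x-y|^2$ gives
\[
e^{i\xi\cdot x}e^{-|x-y|^2/2}=(2/\pi)^{d/2}e^{|\xi|^2/2}\int_{\R^d}e^{i\xi\cdot(2w-y)}e^{-|w-y|^2}e^{-|x-w|^2}\,dw .
\]
Replace the integral by its Riemann sum on the lattice. By Poisson summation, the error is at most $C\sum_{j\ne0}e^{-|\xi-\pi Lj|^2/2}\le Ce^{-L^2}$. The coefficients have modulus at most $CL^{-d}e^{-|w-y|^2}$. Their sum is bounded, and the terms with $|w-y|>L$ contribute at most $Ce^{-L^2/2}$.
\end{proof}

\begin{lemma}\label{lem:dir}
For integers $k\ge2$ and $M\ge1$ there is a set $\Theta\subset[-4,4]^k$ with $|\Theta|\le2k(8M+1)^{k-2}$ and the following property. Every $\xi\in\R^k$ is within $\sqrt k\,|\xi|/M^2$ of some $u\vartheta+u'\vartheta'$ with $\vartheta,\vartheta'\in\Theta$ and $|u|,|u'|\le|\xi|$.
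\end{lemma}
\begin{proof}
Divide $\xi\ne0$ by a coordinate of largest modulus. At the cost of a factor $k$ in $|\Theta|$, we may assume that the result is $(1,t,z)$ with $|t|\le1$ and $z\in[-1,1]^{k-2}$. Take the vectors
\[
(1,-2,\alpha),\ \ \alpha\in M^{-1}\Z^{k-2},\ |\alpha|_\infty\le4,\qquad
(1,2,\beta),\ \ \beta\in M^{-2}\Z^{k-2},\ |\beta|_\infty\le4/M .
\]
Put $a=(2-t)/4\in[1/4,3/4]$. Obtain $\alpha$ by rounding $z/a$ towards zero in its lattice, and then $\beta$ by rounding $(z-a\alpha)/(1-a)$ towards zero in its lattice. Each coordinate of $a(1,-2,\alpha)+(1-a)(1,2,\beta)$ differs from that of $(1,t,z)$ by at most $M^{-2}$.
\end{proof}

\begin{lemma}\label{lem:bal}
There is $\rho>0$, depending only on $k$ and $s$, with the following property. Suppose that $Z\subset\R^k$ meets every closed ball of radius $\rho$. Then for each $\xi\in\R^k$ there is an expansion on $[-1,1]^k$
\[
e^{i\xi\cdot x}=\sum_{\zeta\in Z}a_\zeta e^{i\zeta\cdot x},\qquad\sum_\zeta|a_\zeta|(1+|\zeta-\xi|)^s\le2^{s+1}.
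\]
\end{lemma}
\begin{proof}
Translate so that $\xi=0$. Give an expansion $\sum a_\zeta e^{i\zeta\cdot x}$ the norm $\sum|a_\zeta|(1+|\zeta|)^s$, which is submultiplicative. For $|\delta|\le1$, multiply $e^{i\delta\cdot x}-1$ by a fixed smooth cut-off that equals one on the cube, and take the Fourier series on $(-\pi,\pi)^k$. This represents $e^{i\delta\cdot x}-1$ on the cube with norm at most $C_0|\delta|$.

Let $\rho=\min\{1,2^{-s-1}/C_0\}$. Given an expansion of norm $A$, move each frequency by at most $\rho$ to a point of $Z$. The new expansion has norm at most $2^sA$. On the cube, the difference of the two has an expansion of norm at most $2^sC_0\rho A\le A/2$. Start from the constant $1$, repeat on the successive differences, and sum.
\end{proof}

\end{document}
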